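# Worst-case efficiency of stable equilibria in limited-range coverage with a sharp sensing cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far from optimal a stable equilibrium of limited-range coverage control can be when the environment is convex and the density is uniform. We consider performance functions that are $C^1$ within the sensing range and jump to zero at its end. If the function is log-concave, as it is for the covered area, the worst-case efficiency of an exponentially stable equilibrium of $n$ agents in a convex polygon is exactly $1/n$. For polygons of bounded aspect ratio it is of order $n^{-1/2}$. In both cases the number of sides is allowed to grow with $n$. In every smooth environment with positively curved boundary, for small enough range and all large $n$, there is an open set of initial conditions from which no agent ever moves farther than one sensing radius from the boundary.

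## Introduction

A standard way to deploy a team of mobile sensors is to let each of them climb the gradient of a common coverage objective. Cortés, Martínez and Bullo [1] developed this method for agents with a bounded sensing range. They computed the gradient of the multi-center function for performance functions with jumps, and showed that it can be evaluated from neighbors in the limited-range Delaunay graph. They then proved that continuous and discrete-time ascent algorithms approach the set of critical points. We ask how much can be added to this conclusion about the *value* of the deployment that is reached.

Some obstructions are familiar. A bimodal density can attract the wrong number of agents to each mode [1, Remark 3.2], and Lloyd's method has arbitrarily poor fixed points on finite data sets [2]. Neither example concerns a uniform density on a convex region. There one might hope that crowded configurations are unstable, so that a stable deployment is nearly optimal, or at least covers the region once the team is large. We show that both hopes fail.

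The guarantees we know of use moves that gradient ascent does not make. By submodularity, a configuration is within a factor two of optimal if no agent can improve it by relocating to an arbitrary point [3, 4]. Sun, Cassandras and Meng [5] obtain guarantees from a greedy initialization, and note that on-line gradient methods come with no bound on their optimality gap. Sadeghi, Asghar and Smith [6] obtain constant factors for sub-additive sensing costs by enlarging the set of moves. Boosting functions [7] alter the gradient in order to leave a local optimum. We are not aware of earlier worst-case bounds for the stable equilibria of the limited-range algorithms in [1].

Our results concern the uniform density and *cutoff functions*, which are $C^1$ within the range $R$ and jump to zero at $R$. The *efficiency* of a configuration is its value divided by the optimal value for the same number of agents. We prove the following.

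1. For every cutoff function, every $n$ and every $\epsilon>0$, some convex polygon with $n+3$ sides has a local maximum with negative definite Hessian and efficiency below $1/n+\epsilon$. If the function is log-concave, no critical point has efficiency below $1/n$ (Theorem 3.5). In that case, discarding all unstable and degenerate equilibria does not improve the worst case at all.

2. Among polygons of bounded aspect ratio, the worst-case efficiency for a given cutoff function has order $n^{-1/2}$. Regular $n$-gons attain this order (Corollary 3.4).

3. Fix a smooth environment with positively curved boundary and a bound on the ratio of peak performance to the jump. For small $R$ and all large $n$, there is a local maximum with every agent within distance $R$ of the boundary (Theorem 4.1). Its efficiency is $O(R)$, and no critical point has efficiency of smaller order.

The examples share one mechanism. Closely spaced agents on a curve behave like a compressed chain, which tends to buckle. A curved chain also presses on the wall. Because of the jump at $R$, a sensing disk that barely crosses the wall forms a very stiff contact. The tendency to buckle and the stiffness of the contacts are both inversely proportional to the spacing. If the wall curves gently, the contacts win at every small spacing.

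Several tools are borrowed. The gradient formula we use is that of [1], in a form that goes back to Csikós [8] for unions of balls. Birgin, Laurain, Massambone and Santana [9] computed the Hessian of the covered area at general nondegenerate configurations; we derive directly the case we need. The comparison between contact stiffness and buckling is that of prestress stability [10]. The variational argument of Section 4 is modeled on Birkhoff's inscribed polygons of maximal perimeter [11].

The closest constructions are the sparse jammed packings of Böröczky [12], Kahle [13], and Dennis and Corwin [14], which also rely on strictly convex chains. A packing of equal disks, however, is a *global* maximum of the covered area. Our configurations must remain stable while arbitrarily many disks overlap.

Section 1 collects definitions and basic formulas. Section 2 proves the bounds that hold at every critical point. Sections 3 and 4 construct the examples in polygons and in smooth environments. Section 5 draws the consequences for coverage algorithms, and Section 6 states what is left open. Two technical proofs appear in the appendices.

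## 1. Preliminaries

### 1.1. Cutoff functions and efficiency

A *cutoff function of range $R$* is a non-increasing map $f:[0,\infty)\to[0,\infty)$ that vanishes on $[R,\infty)$ and whose restriction to $[0,R)$ extends to a positive $C^1$ function on $[0,R]$. We normalize the jump so that $f(R^-)=1$, and we write $\Lambda=f(0)$.

Adding a constant to a performance function does not change the gradient, and multiplying by a positive constant only rescales it. Up to these operations, the class includes three families from [1, Section 2]:

- the *area problem*, $f=1_{[0,R)}$;
- the discontinuous *mixed centroid-area problem*, with performance $-x^2$ on $[0,R)$ and $b<-R^2$ beyond;
- the limited-range truncations of strictly decreasing $C^1$ functions in [1, Proposition 2.5], for ranges smaller than the diameter of the environment.

The first two families are log-concave.

An *environment* $Q\subset\mathbb R^2$ is a compact convex set with nonempty interior. It is either a polygon or has a smooth boundary of curvature less than $1/R$. Its area is $|Q|$ and its outward unit normal is $\nu$. The closed disk of center $p$ and radius $R$ is $B_R(p)$. For $P=(p_1,\dots,p_n)\in Q^n$, set
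$$
\mathcal H(P)=\int_Q\max_i f(\|q-p_i\|)\,dq,\qquad
\mathcal H_n^*=\max_{Q^n}\mathcal H,\qquad
\operatorname{eff}(P)=\frac{\mathcal H(P)}{\mathcal H_n^*}.
$$
For distinct agents, let $V_i=V_i(P)$ be the Voronoi cell of $p_i$ in $Q$. Then
$$
\mathcal H(P)=\sum_i\mathcal H_1(p_i,V_i),\qquad\text{where}\quad \mathcal H_1(p,V)=\int_V f(\|q-p\|)\,dq .
$$

### 1.2. Stable configurations and traps

A *critical point* is a configuration of distinct agents in $Q$ at which the gradient of $\mathcal H$ vanishes. It is a *nondegenerate maximum* if $\mathcal H$ is $C^2$ nearby and the Hessian is negative definite.

A *trap* is a compact set $X\subset Q^n$ of configurations of distinct agents such that
$$
\max_{\partial X}\mathcal H<\max_X\mathcal H,
$$
where the boundary is taken in $(\mathbb R^2)^n$. Every trap contains a local maximum. Every small closed ball around a nondegenerate maximum in the interior of $Q^n$ is a trap.

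### 1.3. The gradient as a balance of forces

For polygons, the next lemma is [1, Theorem 2.2] rewritten with the divergence theorem. Appendix A gives a proof for all environments.

**Lemma 1.1.** *The function $\mathcal H$ is $C^1$ near every configuration of distinct agents in $Q$, and*
$$
\frac{\partial\mathcal H}{\partial p_i}(P)=\frac{\partial\mathcal H_1}{\partial p}(p_i,V_i)
=\sum_{j\ne i}T_{ij}\frac{p_i-p_j}{\|p_i-p_j\|}-\omega_i, \tag{1}
$$
*where*
$$
T_{ij}=T_{ji}=\int_{V_i\cap V_j}f(\|q-p_i\|)\,ds,\qquad
\omega_i=\int_{V_i\cap\partial Q}f(\|q-p_i\|)\,\nu\,ds .
$$

Thus neighboring agents repel each other with force $T_{ij}$, and the wall exerts the force $-\omega_i$.

**Lemma 1.2.** *If $f$ is log-concave and $V$ is a convex body, then $\mathcal H_1(\cdot,V)$ is log-concave. At a critical point $P$, each $p_i$ is therefore a global maximizer of $\mathcal H_1(\cdot,V_i(P))$.*

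*Proof.* Since $\log f$ is concave and non-increasing, the function $(p,q)\mapsto f(\|q-p\|)1_V(q)$ is log-concave. Prékopa's theorem [15] states that integrating out some variables preserves log-concavity. A stationary point at which a log-concave function is positive is a global maximizer. ∎

The forces in our examples are values of the line integrals
$$
W(h)=\int_{-\infty}^{\infty}f\big(\sqrt{h^2+t^2}\big)\,dt,\qquad
L(h,a)=\int_{-a}^{\infty}f\big(\sqrt{h^2+t^2}\big)\,dt .
$$
Let $0<h<R$ and $a>0$. The function $W$ is $C^1$, and $L$ is $C^1$ where $h^2+a^2\ne R^2$. Moreover, $L(h,a)=W(h)$ when $h^2+a^2\ge R^2$. Differentiating the limits $\pm\sqrt{R^2-h^2}$ of the support and using $f'\le0$, we obtain
$$
-W'(h)\ge\frac{2h}{\sqrt{R^2-h^2}},\qquad
-\partial_hL\ge\frac{h}{\sqrt{R^2-h^2}},\qquad
\partial_aL=f\big(\sqrt{h^2+a^2}\big). \tag{2}
$$
The first two bounds blow up as $h\to R$. This is the contact stiffness produced by the jump.

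## 2. Guarantees valid at every critical point

This section proves the bounds that our examples will match.

**Proposition 2.1.** *If the cutoff function $f$ is log-concave, then every critical point satisfies $\mathcal H(P)\ge\mathcal H_1^*$, and hence $\operatorname{eff}(P)\ge1/n$.*

*Proof.* For any $z\in Q$, Lemma 1.2 gives
$$
\mathcal H(P)=\sum_i\mathcal H_1(p_i,V_i)\ge\sum_i\mathcal H_1(z,V_i)=\mathcal H_1(z,Q).
$$
A maximum of nonnegative numbers is at most their sum, so $\mathcal H_n^*\le n\mathcal H_1^*$. ∎

**Proposition 2.2.** *Let $Q$ have inradius $\rho$ and diameter $D$, and let $f$ be any cutoff function. Every critical point satisfies*
$$
\operatorname{eff}(P)\ge\frac{\rho}{5\Lambda D^2}\,\max\Big\{\min\{R,D\},\ \frac{\rho}{\sqrt n}\Big\}.
$$

*Proof.* If $R>D$, all of $Q$ is covered and $\operatorname{eff}(P)\ge1/\Lambda$. Assume $R\le D$.

Join two agents when $T_{ij}>0$. All edges of this graph are shorter than $2R$. For a connected component $\mathcal C$, let $\mu_{\mathcal C}$ be the measure on $\partial Q$ that equals $f(\|q-p_i\|)\,ds$ on $V_i\cap\partial Q$ for $i\in\mathcal C$, and is zero elsewhere. Summing (1) over $\mathcal C$ gives $\int\nu\,d\mu_{\mathcal C}=0$.

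Suppose first that all these measures vanish. Then
$$
0=\sum_ip_i\cdot\frac{\partial\mathcal H}{\partial p_i}=\sum_{i<j}T_{ij}\|p_i-p_j\|,
$$
so every $T_{ij}$ vanishes too. The open sensing disk of $p_i$ then misses $\partial V_i$, and hence lies in $V_i$. It follows that $\operatorname{eff}(P)=1$.

Otherwise, take a component with $\mu_{\mathcal C}\neq0$, an agent $x$ in it, and the center $o$ of an inscribed disk of radius $\rho$. Then
$$
\int(q-x)\cdot\nu\,d\mu_{\mathcal C}=\int(q-o)\cdot\nu\,d\mu_{\mathcal C}\ge\rho\,\mu_{\mathcal C}(\partial Q).
$$
Hence some point sensed by $\mathcal C$ is at distance at least $\rho$ from $x$. Some agent of $\mathcal C$ is therefore at distance at least $\rho-R$ from $x$.

Follow a path from $x$ to that agent. For each integer $j$ with $0\le4jR\le\max\{\rho-R,0\}$, the path contains an agent whose distance from $x$ lies in $[4jR,4jR+2R)$. This yields at least $\rho/(5R)$ agents with disjoint sensing disks. The disk of an agent $p$ contains the set $p+\frac RD(Q-p)\subset Q$. Therefore
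$$
\mathcal H(P)\ge\frac{\rho R\,|Q|}{5D^2}.
$$
On the other hand, $\mathcal H_n^*\le\Lambda\min\{|Q|,n\pi R^2\}$. Taking the geometric mean and using $\pi\rho^2\le|Q|$ gives also $\mathcal H_n^*\le\Lambda|Q|R\sqrt n/\rho$. The two claimed bounds follow. ∎

## 3. Stable rings in convex polygons

In this section we choose the unit of length so that $R=1$.

### 3.1. A stability criterion

Let $n\ge3$, $\alpha=\pi/n$ and $e(\theta)=(\cos\theta,\sin\theta)$. Indices are taken modulo $n$. For $r,h>0$, define
$$
p_i=r\,e(2i\alpha),\qquad \nu_i=e((2i+1)\alpha),\qquad
Q(n,r,h)=\{q:\ q\cdot\nu_i\le r\cos\alpha+h\ \text{ for all } i\}.
$$
We call $(p_1,\dots,p_n)$ the *ring of radius $r$*. The environment is a regular $n$-gon with vertices $z_i=(r+h/\cos\alpha)\,e(2i\alpha)$. Agent $i$ faces the corner $z_i$ and is at distance $h$ from the two sides that meet there. Its Voronoi cell is the kite with vertices $0,m_{i-1},z_i,m_i$, where $m_i=(r\cos\alpha+h)\nu_i$ is the midpoint of side $i$.

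**Proposition 3.1.** *Assume that*
$$
r>1,\qquad r\sin\alpha<1,\qquad 0<h<1,\qquad h\ne\cos\alpha,\qquad h^2+r^2\sin^2\alpha>1. \tag{3}
$$
*Put $T=W(r\sin\alpha)$ and $K=-(\partial_hL)(h,h\tan\alpha)$. The ring is a nondegenerate maximum in $Q(n,r,h)$ provided that*
$$
L(h,h\tan\alpha)=T\tan\alpha \tag{4}
$$
*and*
$$
K>\frac{T}{r\sin\alpha}+f(h/\cos\alpha)\tan\alpha. \tag{5}
$$

*Proof.* We first identify the forces near the ring. By (3), the vertices $0,m_{i-1},m_i$ of the kite lie outside $B_1(p_i)$. The midpoint of $p_i$ and $p_{i+1}$ lies in this disk and on the segment $[0,m_i]$. Hence the entire chord that the disk cuts from their bisector lies in the relative interior of that segment. The same holds for the bisector with $p_{i-1}$. Along each of the two sides issuing from $z_i$, the sensed part ends before the midpoint of the side. All other inequalities defining $V_i$ are strict on $V_i\cap B_1(p_i)$.

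By compactness, these properties persist near the ring. There Lemma 1.1 reads
$$
d\mathcal H=\sum_iW(d_i/2)\,d(d_i)-\sum_i\sum_\pm L(h_i^\pm,a_i^\pm)\,\nu_i^\pm\cdot dp_i. \tag{6}
$$
Here $d_i=\|p_{i+1}-p_i\|$, $\nu_i^+=\nu_i$ and $\nu_i^-=\nu_{i-1}$. The unit vectors $\tau_i^\pm$ point from $z_i$ along the corresponding sides, and
$$
h_i^\pm=(z_i-p_i)\cdot\nu_i^\pm,\qquad a_i^\pm=(p_i-z_i)\cdot\tau_i^\pm .
$$
At the ring we have $d_i=2r\sin\alpha$, $h_i^\pm=h$ and $a_i^\pm=h\tan\alpha$. Since $h\neq\cos\alpha$, the coefficients of (6) are $C^1$ nearby, so $\mathcal H$ is $C^2$. The gradient with respect to $p_i$ equals
$$
\big(2T\sin\alpha-2L(h,h\tan\alpha)\cos\alpha\big)\,e(2i\alpha),
$$
which vanishes by (4).

Now differentiate (6) in a direction $\delta=(\delta_1,\dots,\delta_n)$, and put
$$
S(\delta)=\sum_i\big[(\delta_i\cdot\nu_{i-1})^2+(\delta_i\cdot\nu_i)^2\big].
$$
This quadratic form is positive definite, because $\nu_{i-1}$ and $\nu_i$ are linearly independent.

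The segment from $p_i$ to $p_{i+1}$ is orthogonal to $\nu_i$, and $W'\le0$. The first sum in (6) therefore contributes to the Hessian at most
$$
\frac{T}{2r\sin\alpha}\sum_i\big((\delta_{i+1}-\delta_i)\cdot\nu_i\big)^2\le\frac{T}{r\sin\alpha}\,S(\delta).
$$
By (2), the second sum contributes
$$
-K\,S(\delta)-f(h/\cos\alpha)\sum_i\sum_\pm(\delta_i\cdot\nu_i^\pm)(\delta_i\cdot\tau_i^\pm).
$$
Use radial and tangential coordinates at $p_i$, in which $\delta_i=(v,u)$, $\nu_i^\pm=(\cos\alpha,\pm\sin\alpha)$ and $\tau_i^\pm=(-\sin\alpha,\pm\cos\alpha)$. Then
$$
-\sum_\pm(\delta_i\cdot\nu_i^\pm)(\delta_i\cdot\tau_i^\pm)=(v^2-u^2)\sin2\alpha\le\tan\alpha\sum_\pm(\delta_i\cdot\nu_i^\pm)^2 .
$$
Altogether, the Hessian is at most
$$
-\Big(K-\frac{T}{r\sin\alpha}-f(h/\cos\alpha)\tan\alpha\Big)S(\delta),
$$
which is negative definite by (5). ∎

### 3.2. Regular polygons

**Theorem 3.2 (Stable rings).** *Let $n\ge3$ and $R=1$.*

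(i) *Consider the area problem in a regular $n$-gon whose circumradius lies strictly between $2$ and $\csc\alpha+\sec\alpha$. There is a ring of radius $r>1$ that is a nondegenerate maximum. In particular, it leaves the center uncovered.*

(ii) *For every cutoff function there is $\eta\in(0,1)$ with the following property. If $r\ge5\Lambda^2$ and $r\sin\alpha\le\eta$, then the ring of radius $r$ is a nondegenerate maximum in $Q(n,r,h)$ for some $h\in(0,1)$ with $\sqrt{1-h^2}\le2\Lambda\tan\alpha$.*

*Proof.* We start with (i). For $1<r<\csc\alpha$ we have
$$
T=2\sqrt{1-r^2\sin^2\alpha}\in(0,2\cos\alpha).
$$
Define $h>0$ by $2\sqrt{1-h^2}=T\tan\alpha$. Then $\cos\alpha<h<1$, and (3) follows. Also $L(h,h\tan\alpha)=W(h)=2\sqrt{1-h^2}$, which gives (4). Finally, $f(h/\cos\alpha)=0$ and
$$
K=\frac{2h}{\sqrt{1-h^2}}>2\cot\alpha>\frac{T}{r\sin\alpha},
$$
which gives (5). The circumradius $r+h/\cos\alpha$ depends continuously on $r$. It tends to $2$ as $r\to1$ and to $\csc\alpha+\sec\alpha$ as $r\to\csc\alpha$. This proves (i), and also (ii) when $\Lambda=1$.

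Now let $\Lambda>1$, so that $\int_0^1f>1$. Since $\sin\alpha\le\eta/5$, the angle $\alpha$ is small when $\eta$ is small. The continuous function $h\mapsto L(h,h\tan\alpha)$ is at least $1$ at $h=0$ and vanishes at $h=1$. Since $0<T\le2\Lambda$, equation (4) has a solution $h\in(0,1)$ for small $\eta$. It satisfies
$$
\sqrt{1-h^2}\le L(h,h\tan\alpha)\le2\Lambda\tan\alpha<r\sin\alpha .
$$
This gives the last condition in (3), and shows that $h\to1$ as $\eta\to0$.

Suppose that $h\ge\cos\alpha$. Then $T\tan\alpha=W(h)\le2f(\cos\alpha)\sin\alpha$, and hence
$$
W(\eta)\le T\le2f(\cos\alpha).
$$
As $\eta\to0$, the left side tends to $2\int_0^1f>2$ and the right side tends to $2$. Thus $h<\cos\alpha$ for small $\eta$, and (3) holds.

By (2), $K\ge h/(2\Lambda\tan\alpha)$. Therefore
$$
\sin\alpha\Big(K-\frac{T}{r\sin\alpha}-f(h/\cos\alpha)\tan\alpha\Big)
\ge\frac{h\cos\alpha}{2\Lambda}-\frac{2}{5\Lambda}-\Lambda\sin\alpha\tan\alpha .
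$$
The right side tends to $1/(10\Lambda)$ as $\eta\to0$, which gives (5). ∎

**Remark 3.3.** Take the area problem with $1000$ agents in the regular $1000$-gon of circumradius $11$. The stable ring has $r<10$, so it covers an area below $40\pi$. This is less than a third of the environment. Yet $265$ agents suffice to cover all of it: in a grid of squares with diagonal $2$, the squares that meet the polygon lie in a disk of radius $13$. •

**Corollary 3.4.** *Fix a cutoff function and $A>2$. The infimum of the efficiency of nondegenerate maxima of $n$ agents, over convex polygons with $D/\rho\le A$, is $\Theta(n^{-1/2})$ as $n\to\infty$.*

*Proof.* The lower bound is Proposition 2.2. For the upper bound, apply Theorem 3.2(ii) with $r=\sqrt n$ and $n$ large. The polygon has $D/\rho\le2/\cos\alpha\le A$. The ring senses only points of an annulus of area $4\pi\sqrt n$, so its value is at most $4\pi\Lambda\sqrt n$. The polygon contains $cn$ disjoint unit disks for an absolute constant $c\in(0,1)$, so $\mathcal H_n^*\ge\pi cn$. ∎

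### 3.3. Thin sectors and the exact worst case

To reach the bound $1/n$, we cut a short piece out of a very dense ring.

**Theorem 3.5 (Worst-case efficiency).** *Let $f$ be a cutoff function, $n\ge1$ and $\epsilon>0$. There is a convex polygon with $n+3$ sides in which $\mathcal H$ has a nondegenerate maximum $P$ with*
$$
\operatorname{eff}(P)<\frac1n+\epsilon .
$$
*If $f$ is log-concave, then the infimum of the efficiency over all convex polygons equals $1/n$, both for critical points and for nondegenerate maxima.*

*Proof.* Fix $r\ge\max\{5\Lambda^2,2n\}$. For large $k$, Theorem 3.2(ii) with $N=2kn$ agents gives a polygon $\widehat Q=Q(N,r,h_k)$ in which the ring is a nondegenerate maximum. Moreover, $h_k\to1$ as $k\to\infty$.

Let $Q_k=V_1\cup\dots\cup V_n$. This is the part of $\widehat Q$ in a wedge of angle $\theta=\pi/k$. It is a convex polygon with the $n+3$ vertices $0,m_0,z_1,\dots,z_n,m_n$. Let $P=(p_1,\dots,p_n)$.

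The reflections in the two sides of the wedge generate a dihedral group of order $2k$. The group preserves $\widehat Q$ and the ring, and $Q_k$ is a fundamental domain. A configuration $P'$ near $P$ extends under the group to a configuration $\widehat P'$ near the ring.

The orbit of an interior point of the wedge lies on a circle, and the two neighbors of the point on that circle are its mirror images in the sides. Its Voronoi cell within the orbit is thus the wedge itself. Consequently,
$$
\mathcal H_{\widehat Q}(\widehat P')=2k\,\mathcal H_{Q_k}(P'),
$$
where subscripts indicate the environment. The map $P'\mapsto\widehat P'$ is linear and injective, so $P$ is a nondegenerate maximum in $Q_k$.

It remains to estimate its efficiency. The polygon $Q_k$ lies between two circular sectors of angle $\theta$ whose radii both tend to $r+1$. Place agents in $Q_k$ at fixed distances $x_1,\dots,x_n\in(0,r]$ from the origin. Polar coordinates and dominated convergence give
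$$
\lim_{k\to\infty}\frac{\mathcal H_{Q_k}}{\theta}=\int_0^{r+1}\max_jf(|x-x_j|)\,x\,dx .
$$
Put $I=2\int_0^1f$. For $P$, every $x_j$ equals $r$, and the limit is $Ir$. For the choice $x_j=r-2(j-1)$, the limit is $I\sum_jx_j=In(r-n+1)$. Hence
$$
\limsup_{k\to\infty}\operatorname{eff}(P)\le\frac{r}{n(r-n+1)}.
$$
Choosing first $r$ and then $k$ large proves the first assertion. The second follows from Proposition 2.1. ∎

## 4. Boundary traps in smooth environments

The polygons of Section 3 are symmetric and depend on $n$. We now show that stable boundary chains also occur in a fixed environment with no symmetry.

**Theorem 4.1 (Boundary traps).** *Let $Q$ have a $C^\infty$ boundary of positive curvature, and let $\Lambda_0\ge1$. There is $R_0>0$ with the following property. For every cutoff function with $R\le R_0$ and $\Lambda\le\Lambda_0$, and for all $n\ge n_0(Q,f)$, there is a trap in which every agent is within distance $R$ of $\partial Q$.*

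In this section and in Appendix B, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $Q$ and $\Lambda_0$. In particular, they do not depend on $R$. We first take $R$ small, and then take $n$ large depending on $f$.

Let $\gamma$ parameterize by arclength the inner parallel curve at distance $R$ from $\partial Q$. Denote its length by $\ell$, its unit tangent by $\tau$, its outward normal by $\nu$, and its curvature by $\kappa$. Then $\partial Q$ is parameterized by $\gamma+R\nu$. For small $R$, the disk $B_R(\gamma(s))$ lies in $Q$ and meets $\partial Q$ only at $\gamma(s)+R\nu(s)$.

These curves converge smoothly to $\partial Q$ as $R\to0$. Hence $\ell$, $1/\ell$ and each derivative of $\gamma$ are bounded uniformly in $R$. Also $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$.

Write the agents as
$$
p_i=\gamma(s_i)+\varepsilon_i\nu(s_i),\qquad \Delta_i=s_{i+1}-s_i,\qquad s_{n+1}=s_1+\ell .
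$$
Let $X$ be the compact set of configurations such that, for all $i$,
$$
\frac{\ell}{2n}\le\Delta_i\le\frac{2\ell}{n},\qquad
0\le\varepsilon_i\le\bar\varepsilon:=\frac{\kappa_0\ell^2}{16n^2}. \tag{7}
$$
A configuration for which all these inequalities are strict is interior to $X$. Put $d_i=\|p_{i+1}-p_i\|$ and $T_i=W(d_i/2)$. The next lemma, proved in Appendix B, describes the forces on $X$.

**Lemma 4.2.** *For small $R$ and large $n$, every configuration in $X$ satisfies*
$$
d\mathcal H=\sum_iT_i\,d(d_i)-\sum_i\omega_i\cdot dp_i. \tag{8}
$$
*Moreover:*

(a) *$\omega_i=0$ if $\varepsilon_i=0$;*

(b) *$\omega_i\cdot\nu(s_i)\ge c\sqrt R/n$ if $\varepsilon_i=\bar\varepsilon$;*

(c) *$|\omega_i\cdot\tau(s_i)|\le C/n^3$.*

*Proof of Theorem 4.1.* Regard the distance between consecutive agents as a function $d(s,\Delta,\varepsilon,\varepsilon')$ of $(s_i,\Delta_i,\varepsilon_i,\varepsilon_{i+1})$. Expanding the square and applying Taylor's formula gives
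$$
d^2=\Delta^2+(\varepsilon'-\varepsilon)^2+\Delta^2\big(\Delta^2a_0+\varepsilon a_1+\varepsilon'a_2+\varepsilon\varepsilon'a_3\big).
$$
Here the $a_j(s,\Delta)$ are smooth with uniformly bounded derivatives, and $a_1(s,0)=a_2(s,0)=\kappa(s)$. On $X$ it follows that
$$
d=\Delta+O(n^{-3}),\qquad \partial_\Delta d=1+O(n^{-2}),\qquad \partial_sd=O(n^{-3}), \tag{9}
$$
and that
$$
\partial_\varepsilon d=\frac{\kappa\Delta}{2}+\frac{\varepsilon-\varepsilon'}{\Delta}+O(n^{-2}),\qquad
\partial_{\varepsilon'}d=\frac{\kappa\Delta}{2}+\frac{\varepsilon'-\varepsilon}{\Delta}+O(n^{-2}).
$$
By (7), $|\varepsilon-\varepsilon'|\le\kappa_0\Delta^2/4$. Therefore
$$
\partial_\varepsilon d,\ \partial_{\varepsilon'}d\in[c/n,\,C/n]. \tag{10}
$$
Note also that $0<T_i\le2\Lambda_0R$.

Let $P$ maximize $\mathcal H$ over $X$. We show that no inequality in (7) is an equality at $P$.

If $\varepsilon_i=0$, then (8), (10) and (a) give $\partial\mathcal H/\partial\varepsilon_i>0$. If $\varepsilon_i=\bar\varepsilon$, then (8), (10) and (b) give
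$$
\frac{\partial\mathcal H}{\partial\varepsilon_i}\le\frac{CR-c\sqrt R}{n}<0
$$
for small $R$. Both cases contradict maximality.

Suppose next that some gap $\Delta_i$ is at an endpoint of its interval. Let $\Delta_j$ be a smallest gap and $\Delta_k$ a largest one. The mean gap is $\ell/n$, so
$$
\Delta_j<\ell/n<\Delta_k,\qquad \Delta_k-\Delta_j\ge\ell/(2n).
$$
Increase each of $s_{j+1},\dots,s_k$, in cyclic order, by $t$, and keep the offsets $\varepsilon_i$ fixed. This enlarges $\Delta_j$, shrinks $\Delta_k$ and preserves the other gaps. The configuration remains in $X$ for small $t>0$.

By (9) and (c), each link inside the moving block and each wall force contributes $O(n^{-3})$ to the derivative of $\mathcal H$. The two end links contribute $T_j-T_k+O(n^{-2})$. By (2) and (9),
$$
T_j-T_k\ge\int_{d_j/2}^{d_k/2}\frac{2h}{R}\,dh=\frac{d_k^2-d_j^2}{4R}\ge\frac{c}{Rn^2}.
$$
Hence $d\mathcal H/dt\ge(c/R-C)\,n^{-2}>0$ for small $R$, which is again a contradiction.

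Thus no maximizer over $X$ lies on $\partial X$, and $X$ is a trap. ∎

**Corollary 4.3.** *Let $Q$ and $f$ be as in Theorem 4.1. For all large $n$, every configuration in the trap satisfies*
$$
\operatorname{eff}(P)\le\frac{2\Lambda\operatorname{length}(\partial Q)}{|Q|}\,R .
$$
*The infimum of the efficiency over all $n$ and all local maxima with distinct agents lies between $cR$ and $CR$.*

*Proof.* The agents sense only points within distance $2R$ of $\partial Q$. By convexity, these points of $Q$ have area at most $2R\operatorname{length}(\partial Q)$. For large $n$ the whole of $Q$ can be covered, so $\mathcal H_n^*\ge|Q|$. The lower bound is Proposition 2.2. ∎

An arbitrarily small jump in the density can take the place of the wall. In the next statement only, the integrand of $\mathcal H$ is weighted by a density $\phi$, as in [1].

**Corollary 4.4.** *Fix a cutoff function $f$ and $\lambda>0$. For all large $n$, there are a square and a density with values in $\{1,1+\lambda\}$ for which $\mathcal H$ has a trap with efficiency at most $C_{f,\lambda}/n$.*

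*Proof.* By scaling, we may take the range $R$ as small as we wish. Let $Q$ be the unit disk, let $S$ be any square whose interior contains $B_{1+R}(0)$, and let $\phi=1+\lambda1_Q$. The weighted objective is $\mathcal H_S+\lambda\mathcal H_Q$.

Appendix B identifies the relevant edges of the Voronoi diagram in the whole plane. It therefore also gives $d\mathcal H_S=\sum_iT_i\,d(d_i)$ on $X$. After division by $\lambda$, the weighted objective satisfies (8) with each $T_i$ multiplied by $1+1/\lambda$. The proof of Theorem 4.1 applies with constants depending on $\lambda$. Thus $X$ is a trap for some fixed $R$ and all large $n$, whatever the size of $S$.

On $X$ the objective is at most $(1+\lambda)\Lambda\pi(1+R)^2$. If $S$ contains $n$ disjoint sensing disks, the optimum is at least $n\pi R^2$. ∎

**Remark 4.5.** A trap is defined by a strict inequality, so it survives uniformly small changes of $\mathcal H$. For each $n$, the trap of Theorem 4.1 persists in every convex polygon close enough to $Q$, and for every density close enough to $1$ in $L^1$. •

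## 5. Consequences for coverage algorithms

Call a sequence of configurations a *cellwise ascent* if every step $P\mapsto P'$ from a configuration of distinct agents satisfies
$$
\mathcal H_1(p_i',V_i(P))\ge\mathcal H_1(p_i,V_i(P))\qquad\text{for all } i. \tag{11}
$$
This is condition (b) in [1, Proposition 3.4], which defines the class of discrete-time algorithms studied there. Summing (11) shows that such a step does not decrease $\mathcal H$.

**Proposition 5.1.**

(i) *Every trap contains a nonempty open set that no continuous path with non-decreasing $\mathcal H$ can leave.*

(ii) *A nondegenerate maximum $P^*$ is a locally exponentially stable equilibrium of the flow $\dot p_i=\partial\mathcal H/\partial p_i$.*

(iii) *If $f$ is log-concave, then $P^*$ is Lyapunov stable for cellwise ascents. A cellwise ascent that starts close enough to $P^*$ and approaches the set of critical points converges to $P^*$.*

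*Proof.* For (i), take the set $\{P\in X:\mathcal H(P)>\max_{\partial X}\mathcal H\}$. Statement (ii) follows by linearization.

For (iii), write $V_i^*=V_i(P^*)$. Moving only agent $i$ to a point $p$ changes $\mathcal H$ by at least $\mathcal H_1(p,V_i^*)-\mathcal H_1(p_i^*,V_i^*)$. Thus $p_i^*$ is a strict local maximizer of $\mathcal H_1(\cdot,V_i^*)$. By Lemma 1.2, it is the unique global maximizer. Passing to the limit in (11) along convergent subsequences now shows that $P'\to P^*$ whenever $P\to P^*$.

Choose a closed ball $B$ around $P^*$ on which $\mathcal H$ is strictly concave. Choose a smaller concentric ball $B'$ such that every step from $B'$ lands in $B$. For $m<\mathcal H(P^*)$ close enough to $\mathcal H(P^*)$, the neighborhood $\{P\in B:\mathcal H(P)>m\}$ lies in $B'$. It is therefore invariant. The ball $B$ can be taken arbitrarily small, and $P^*$ is its only critical point. Both assertions follow. ∎

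Part (i) makes no assumption on the information available to the agents. In the setting of Theorem 4.1, even a centralized controller cannot always reach complete coverage if it moves the agents continuously and never lets $\mathcal H$ decrease.

**Remark 5.2.** Let $f$ be log-concave, and consider a stable ring of radius $r$ from Theorem 3.2. All rings in that polygon have the same Voronoi cells. By symmetry, the gradient flow on them reduces to
$$
\dot x=\frac{d}{dx}\,\mathcal H_1\big(x\,e(2i\alpha),V_i\big).
$$
The function being differentiated is positive and log-concave, with unique maximizer $r$. A symmetric launch from an arbitrarily small ring at the center therefore converges to the stable ring, which leaves the center uncovered. •

**Remark 5.3.** In [1, Propositions 2.5 and 2.7], the truncation of $-x^2$ at range $R$ serves as a limited-range substitute for the centroid problem. Its normalized form is $(D^2-x^2)/(D^2-R^2)$ on $[0,R)$, so $\Lambda\le2$ when $R\le D/\sqrt2$. Theorem 4.1 therefore applies to it in smooth positively curved environments. For small $R$, the distortion $\int_Q\min_i\|q-p_i\|^2dq$ in the trap is bounded below independently of $n$. The optimal distortion is $O(1/n)$, so the substitute can lose a factor of order $n$ in a fixed environment. •

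## 6. Conclusions and future work

For the uniform density and log-concave cutoff functions, the convergence theorems of [1] can be supplemented by the guarantee that every critical point does as well as one optimally placed agent. The resulting ratio $1/n$ is the best possible over convex polygons, even for exponentially stable equilibria. The sharp order is $n^{-1/2}$ for bounded aspect ratio, and $R$ for a fixed smooth environment with positively curved boundary.

Three questions are not settled here. First, our polygons with uniform density have a number of sides that grows with $n$, and we do not determine the worst case for stable equilibria in a fixed polygon such as a square. Second, our constructions use the jump of $f$ at $R$, and do not treat a fixed continuous performance function. Third, the traps of Section 4 have width of order $n^{-2}$ in the normal direction, and we make no claim about how often random initial conditions lead to them.

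## Appendix A. Proof of Lemma 1.1

Let $V$ be a convex body with outward normal $n_V$. The function $\mathcal H_1(\cdot,V)$ is the convolution of $1_V$ with $f(\|\cdot\|)$. Its distributional gradient is therefore
$$
G(p,V)=-\int_{\partial V}f(\|q-p\|)\,n_V\,ds .
$$
The boundary measures $ds$ and $n_V\,ds$ depend weakly continuously on $V$ in the Hausdorff metric. Hence $G$ is jointly continuous at $(p,V)$ whenever $\partial B_R(p)\cap\partial V$ has zero length.

This condition holds for every Voronoi cell and every $p$. Indeed, a circle of radius $R$ meets a segment, or a smooth closed curve of curvature less than $1/R$, in finitely many points. In particular, $\mathcal H_1(\cdot,V_i)$ is $C^1$.

The Voronoi partition is optimal among partitions. For $P'$ near $P$, this gives
$$
\sum_i\big[\mathcal H_1(p_i',V_i(P))-\mathcal H_1(p_i,V_i(P))\big]
\le\mathcal H(P')-\mathcal H(P)
\le\sum_i\big[\mathcal H_1(p_i',V_i(P'))-\mathcal H_1(p_i,V_i(P'))\big].
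$$
The cells depend continuously on the configuration. Both bounds therefore equal
$$
\sum_iG(p_i,V_i(P))\cdot(p_i'-p_i)+o(\|P'-P\|).
$$
Thus $\mathcal H$ is $C^1$, with partial gradients $G(p_i,V_i(P))$. Splitting $\partial V_i$ into its Voronoi edges and its part on $\partial Q$ gives (1). ∎

## Appendix B. Proof of Lemma 4.2

*Contacts with the wall.* Let $A_i=\partial Q\cap B_R(p_i)$, and put
$$
g(\sigma)=\|\gamma(s_i+\sigma)+R\nu(s_i+\sigma)-p_i\|^2 .
$$
The identities $\tau'=-\kappa\nu$ and $\nu'=\kappa\tau$ give
$$
g(\sigma)=(R-\varepsilon_i)^2+a\sigma^2+O(|\sigma|^3),\qquad g'(\sigma)=2a\sigma+O(\sigma^2),
$$
where $a=(1+R\kappa(s_i))(1+\varepsilon_i\kappa(s_i))\in[1,C]$.

By compactness, $A_i$ shrinks to the point $\sigma=0$ as $n\to\infty$, uniformly on $X$. For large $n$ it is therefore an arc $\sigma_-\le\sigma\le\sigma_+$, with
$$
\sigma_\pm=\pm(1+o(1))\sqrt{2R\varepsilon_i/a}.
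$$
In particular, $|\sigma_\pm|\le C\sqrt R/n$. The equation $g(\sigma_+)=g(\sigma_-)$ then gives $\sigma_+^2-\sigma_-^2=O(n^{-3})$.

The gaps are at least $\ell/(2n)$, so the arcs $A_i$ are pairwise disjoint for small $R$. Each point of $A_i$ is then farther than $R$ from all other agents, and so $A_i\subset V_i$. It follows that
$$
\omega_i=\int_{\sigma_-}^{\sigma_+}f\big(\sqrt{g(\sigma)}\big)\,\big(1+R\kappa(s_i+\sigma)\big)\,\nu(s_i+\sigma)\,d\sigma .
$$
Statements (a) and (b) follow from the formula for $\sigma_\pm$.

For (c), note that $R-\varepsilon_i\le\sqrt g<R$ inside the arc. There $f(\sqrt g)$ differs from $1$ by at most $C_fn^{-2}$, where $C_f$ depends on $f$ and $Q$. Also $\nu(s_i+\sigma)\cdot\tau(s_i)=\kappa(s_i)\sigma+O(\sigma^2)$. Hence
$$
|\omega_i\cdot\tau(s_i)|\le C|\sigma_+^2-\sigma_-^2|+Cn^{-3}+C\,C_fn^{-4},
$$
which is $O(n^{-3})$ for large $n$.

*Contacts between agents.* For $i\neq j$, let $\sigma_{ij}\in[-\ell/2,\ell/2]$ represent $s_j-s_i$ modulo $\ell$. By (7), $|\sigma_{ij}|\ge\ell/(2n)$, so the offsets $\varepsilon_i,\varepsilon_j$ are $O(\sigma_{ij}^2)$. Chords of $\gamma$ are comparable to the shorter arcs they subtend. For large $n$ we thus have
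$$
p_j-p_i=\sigma_{ij}\tau(s_i)+O(\sigma_{ij}^2),\qquad \|p_j-p_i\|\ge c|\sigma_{ij}|. \tag{12}
$$

Consider three agents whose parameters lie in an arc of length $O(R)$. By (12), this includes any three agents at mutual distances at most $2R$. Let $b$ be the distance between the two outer agents. Again by (12), the angle of their triangle at the middle agent is $\pi-O(b)$. For small $R$ this angle is obtuse. By the law of sines, the circumradius is at least a constant, and so exceeds $R$.

Consequently, no point of the plane is at the same distance, at most $R$, from three agents.

For agents with $\|p_i-p_j\|\le2R$, consider the chord
$$
\Sigma_{ij}=\{q:\|q-p_i\|=\|q-p_j\|\le R\}.
$$
For any third agent $p_k$, the difference $\|q-p_k\|-\|q-p_i\|$ does not vanish on $\Sigma_{ij}$, so it has constant sign there. The chord is therefore either contained in the planar Voronoi cell of $p_i$ or disjoint from it. The first case occurs exactly when the midpoint of $p_i$ and $p_j$ lies in the cell. This means that no third agent sees the segment $[p_i,p_j]$ at an obtuse angle. By the angle estimate above, that happens exactly when $p_i$ and $p_j$ are consecutive.

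Finally, $\Sigma_{i,i+1}$ does not meet $\partial Q$, since $A_i\cap A_{i+1}=\emptyset$. Its midpoint lies in $Q$, so the entire chord does. Thus $T_{i,i+1}=W(d_i/2)$, and $T_{ij}=0$ for nonconsecutive agents. Lemma 1.1 now gives (8). ∎

## References

[1] J. Cortés, S. Martínez, and F. Bullo, "Spatially-distributed coverage optimization and control with limited-range interactions," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 11, pp. 691–719, 2005. Statement numbers refer to arXiv:math/0401297.

[2] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for k-means clustering," *Computational Geometry*, vol. 28, pp. 89–112, 2004.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

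[4] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *IEEE Symposium on Foundations of Computer Science*, 2002, pp. 416–425.

[5] X. Sun, C. G. Cassandras, and X. Meng, "A submodularity-based approach for multi-agent optimal coverage problems," arXiv:1708.04201, 2017.

[6] A. Sadeghi, A. B. Asghar, and S. L. Smith, "Approximation algorithms for distributed multi-robot coverage in non-convex environments," arXiv:2005.02471, 2020.

[7] S. Welikala and C. G. Cassandras, "Distributed non-convex optimization of multi-agent systems using boosting functions to escape local optima: theory and applications," arXiv:1903.04133, 2019.

[8] B. Csikós, "On the volume of the union of balls," *Discrete & Computational Geometry*, vol. 20, pp. 449–461, 1998.

[9] E. G. Birgin, A. Laurain, R. Massambone, and A. G. Santana, "A Shape-Newton approach to the problem of covering with identical balls," arXiv:2106.03641, 2021.

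[10] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM Journal on Discrete Mathematics*, vol. 9, pp. 453–491, 1996.

[11] G. D. Birkhoff, "On the periodic motions of dynamical systems," *Acta Mathematica*, vol. 50, pp. 359–379, 1927.

[12] K. Böröczky, "Über stabile Kreis- und Kugelsysteme," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 7, pp. 79–82, 1964.

[13] M. Kahle, "Sparse locally-jammed disk packings," *Annals of Combinatorics*, vol. 16, pp. 773–780, 2012.

[14] R. C. Dennis and E. I. Corwin, "Dionysian hard sphere packings are mechanically stable at vanishingly low densities," arXiv:2006.11415, 2020.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.
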